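\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\FI}{\mathrm{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\RR}{\mathscr{R}}

\begin{document}
\title{On the One-step MLE for a Hidden Gaussian Process with Small Noise:
a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a partially observed linear system with small noise, Kutoyants and Zhou
showed that one scoring step turns a rough preliminary estimator into one
which is consistent, asymptotically normal with convergence of all moments,
and asymptotically efficient. We give a short proof of this theorem. The
scoring step is an integral of the observations against a deterministic
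weight, so its error is exactly the Taylor remainder of a deterministic
function plus a Gaussian term. The Kalman-Bucy filter is never differentiated
in the parameter, and no central limit theorem is used. All assertions follow
from one inequality, which also gives a rate of convergence.
\end{abstract}

\section{Introduction}

A {\it hidden} process $Y$ is observed on $[0,T]$ through a process $X$, where
\begin{align}
\label{X}
\dd X_t&=f(\vt,t)Y_t\,\dd t+\eps\sigma(t)\,\dd W_t,\qquad X_0=0,\\
\label{Y}
\dd Y_t&=a(\vt,t)Y_t\,\dd t+\eps b(t)\,\dd V_t,\qquad Y_0=y_0,
\end{align}
and the Wiener processes $W$ and $V$ are independent. The only unknown is the
parameter $\vt$, which lies in a bounded interval $\Theta=(\alpha,\beta)$. Its
true value is $\vt_0$, and the noise level $\eps$ tends to zero.

For a trial value $u\in[\alpha,\beta]$ of the parameter, the Kalman-Bucy
filter is
\begin{align}
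\label{m}
\dd m(u,t)&=q(u,t)m(u,t)\,\dd t+D(u,t)\,\dd X_t,\qquad m(u,0)=y_0,\\
\label{gamma}
\partial_t\gamma&=2a\gamma-\gamma^2f^2/\sigma^2+b^2,\qquad \gamma(u,0)=0,
\end{align}
where $D=\gamma f/\sigma^2$ and $q=a-Df$. Under $\Pb_u$, the variable $m(u,t)$
is the conditional expectation of $Y_t$ given $(X_s,\,s\leq t)$, and
$\eps^2\gamma(u,t)$ is its mean square error \cite[Theorem 10.1]{LS}. The
maximum likelihood estimator (MLE) is asymptotically efficient in this model
\cite{Kut84}, \cite{Kut94}, but to find it one has to run the filter for every
$u$. A related model of indirect observations is studied in \cite{SKh96}.

The idea of replacing maximization by a single correction of a rough estimator
goes back to Fisher \cite{F25} and Le Cam \cite{LC56}. Versions with a short
learning interval were developed for ergodic diffusions in \cite{Kut17} and for
the hidden telegraph process in \cite{KhK18}; see also the survey
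\cite{Kut20}. For the system \eqref{X}-\eqref{Y}, Kutoyants and Zhou \cite{KZ}
introduced such a {\it One-step MLE}, which needs one run of the filter. Their
main result, Theorem 2, says that it is asymptotically as good as the MLE.
(All references to \cite{KZ} are to the preprint of April 2019.)

Their proof applies Taylor's formula to the random function
$u\mapsto f(u,t)m(u,t)$. This requires the almost sure differentiability of the
filter in $u$, the approximation of the derivative by its noiseless limit, and
moment bounds for a remainder involving the derivative at random intermediate
points. The first fact is quoted from \cite{Kut94}, and the other two are
stated without proof. The limit law is then obtained from the central limit
theorem for stochastic integrals. The same scheme is followed in the recent
work \cite[Proposition 1]{Kut25}, and we know of no other proof.

The purpose of this note is to prove the theorem without any of these steps.
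Write the observations as $\dd X_t=S(\vt_0,t)\,\dd t+\eps\,\dd\eta_t$, with a
deterministic signal $S$ and a Gaussian noise $\eta$. Because the filter is
linear, the scoring step from the point $u$ takes the form
\begin{align*}
U(u)=u+\int_0^Tw(u,t)\left[\dd X_t-S(u,t)\,\dd t\right],\qquad
\int_0^Tw(u,t)\,\partial_uS(u,t)\,\dd t=1,
\end{align*}
with a deterministic weight $w$. This is a Gauss-Newton step for the regression
function $S$. Hence Taylor's formula is needed only for $S$, and the noise term
is Gaussian from the start.

The estimators and the use of the innovation process are taken from \cite{KZ},
as is the observation that the squared preliminary error has to be $o(\eps)$.
Passing the data and the regressor through the same Kalman filter is a standard
computational device in time series analysis (see, e.g., \cite{dJ91}), and the
link between scoring and the Gauss-Newton method is classical \cite{W74}.
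Linearity of the filter is used in \cite[Section 2.1.1]{Kut25} to show that the
MLE of an unknown initial value is exactly normal. Small noise regression with
a known Gaussian covariance is studied in \cite{KNST25}.

The whole proof consists of Theorem \ref{T1}, Lemma \ref{L1} and the proof of
Theorem \ref{T2}. What follows them is a set of complements.

\section{Preliminary estimator}

A dot denotes differentiation in the parameter. We work under the following
{\it Conditions} $\RR$, on the rectangle $[\alpha,\beta]\times[0,T]$.

\medskip

$\RR_1.$ {\it The functions $f,a,b,\sigma$ and $1/\sigma$ are measurable and
bounded.}

$\RR_2.$ {\it The functions $f$ and $a$ have two bounded derivatives in the
parameter, and $\dot f$ has a bounded derivative in $t$.}

$\RR_3.$ $\inf_u|\dot f(u,0)|>0$.

$\RR_4.$ $y_0\neq0$.

\medskip

These are the hypotheses of \cite[Theorem 2]{KZ} with two tacit conventions of
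that paper written out. The function $\sigma$ is separated from zero, as in the
Kalman-Bucy theorem, and the smoothness holds up to the endpoints
$\alpha,\beta$, which are possible values of the preliminary estimator. The
further hypothesis $\inf_u|f(u,0)|>0$ of \cite{KZ} will not be needed.

Throughout, $\tau=\eps^\delta$ with $\delta>0$, $\eps$ is sufficiently small,
and $\|\cdot\|_p$, $p\geq1$, is the norm of $L^p(\Pb_{\vt_0})$. The positive
constants $c,C$ and those in $O(\cdot)$ may depend on $p$, but not on
$\eps,\vt_0,u,t$.

The noiseless state, signal and observation are
\begin{align*}
y_t(u)=y_0e^{\int_0^ta(u,r)\,\dd r},\qquad S(u,t)=f(u,t)y_t(u),\qquad
x_t(u)=\int_0^tS(u,r)\,\dd r.
\end{align*}
Solving \eqref{Y} gives $Y_t=y_t(\vt_0)+\eps\xi_t$ and
$X_t=x_t(\vt_0)+\eps\eta_t$, where
\begin{align*}
\xi_t=\int_0^te^{\int_s^ta(\vt_0,r)\,\dd r}b(s)\,\dd V_s,\qquad
\dd\eta_t=f(\vt_0,t)\xi_t\,\dd t+\sigma(t)\,\dd W_t,\quad\eta_0=0.
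\end{align*}
The integrals of deterministic functions $g$ against $\eta$ form a centered
Gaussian family. Since $\|\xi_t\|_p\leq C$, they satisfy
\begin{align}
\label{eta}
\Bigl\|\int_0^Tg(t)\,\dd\eta_t\Bigr\|_p\leq
C\Bigl(\int_0^Tg(t)^2\,\dd t\Bigr)^{1/2}.
\end{align}

The preliminary estimator is
\begin{align}
\label{prel}
\bar\vt_\tau=\mathop{\rm argmin}_{u\in[\alpha,\beta]}
\left|X_\tau-x_\tau(u)\right|.
\end{align}
By \eqref{mon} below, $x_\tau(\cdot)$ is strictly monotone. So $\bar\vt_\tau$ is
the root of $x_\tau(u)=X_\tau$ if there is one, and the corresponding endpoint
otherwise. This is the estimator of \cite{KZ}.

\begin{theorem}
\label{T1}
Under the conditions $\RR$, for every $p\geq1$,
$$
\|\bar\vt_\tau-\vt_0\|_p\leq C\eps/\sqrt\tau .
$$
\end{theorem}
{\bf Proof.} Since $y_t(u)=y_0+O(t)$ and $\dot y_t(u)=O(t)$, we have
$\dot S(u,t)=y_0\dot f(u,0)+O(t)$. By $\RR_3$ and $\RR_4$,
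\begin{align}
\label{mon}
|\dot x_\tau(u)|\geq c\tau,\qquad u\in[\alpha,\beta].
\end{align}
The mean value theorem and \eqref{prel} now give
\begin{align*}
c\tau|\bar\vt_\tau-\vt_0|\leq|x_\tau(\bar\vt_\tau)-x_\tau(\vt_0)|
\leq2|X_\tau-x_\tau(\vt_0)|=2\eps|\eta_\tau|,
\end{align*}
and $\|\eta_\tau\|_p\leq C\sqrt\tau$ by \eqref{eta}. \hfill$\square$

\section{One-step MLE}

Put $\Phi(u,t,r)=\exp\int_r^tq(u,s)\,\dd s$. As in \cite{KZ}, where $\psi(u,t)$
is written $\dot y(u,t)$, define the deterministic functions
\begin{align*}
\psi(u,t)&=\int_0^t\Phi(u,t,r)\bigl[\dot a(u,r)-D(u,r)\dot f(u,r)\bigr]
y_r(u)\,\dd r,\\
\dot M(u,t)&=\dot f(u,t)y_t(u)+f(u,t)\psi(u,t),\qquad
\FI_\tau(u)=\int_\tau^T\frac{\dot M(u,t)^2}{\sigma(t)^2}\,\dd t.
\end{align*}
The Fisher information is $\FI=\FI_0$. The scoring step from the point $u$ is
\begin{align}
\label{U}
U(u)=u+\int_0^Th(u,t)\left[\dd X_t-f(u,t)m(u,t)\,\dd t\right],\quad
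h(u,t)=\frac{\dot M(u,t)\mathbf{1}_{\{t>\tau\}}}{\sigma(t)^2\,\FI_\tau(u)},
\end{align}
and the One-step MLE of \cite{KZ} is\footnote{As usual, $m$ and $U$ are taken in
their continuous versions. These exist by \eqref{eta} and (K) below, applied to
the integrals for $m-y$ and $U$ in Lemma \ref{L1} and its proof. Putting
$\bar\vt_\tau$ inside the It\^o integral over $(\tau,T]$ gives the same variable
$U(\bar\vt_\tau)$. Indeed, this is clear for finitely valued functions of
$X_\tau$; round $\bar\vt_\tau$ and pass to the limit in probability.}
$$
\vt_\eps^\star=U(\bar\vt_\tau).
$$

\begin{theorem}
\label{T2}
Assume the conditions $\RR$ and let $\delta\in(0,1)$. Under $\Pb_{\vt_0}$ there
are random variables $\zeta_\eps$, each with the law
${\cal N}\left(0,\FI(\vt_0)^{-1}\right)$, such that for every $p\geq1$
\begin{align}
\label{main}
\Bigl\|\frac{\vt_\eps^\star-\vt_0}{\eps}-\zeta_\eps\Bigr\|_p\leq
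C\left(\eps^{1-\delta}+\eps^{(2-\delta)/4}+\eps^\delta\right).
\end{align}
Consequently, with $\zeta\sim{\cal N}\left(0,\FI(\vt_0)^{-1}\right)$, the
following hold, the limits in 1--3 being uniform in $\vt_0\in\Theta$.
\begin{enumerate}
\item Consistency: $\Pb_{\vt_0}\left(|\vt_\eps^\star-\vt_0|>\nu\right)\to0$ for
  every $\nu>0$.
\item Asymptotic normality:
  $\eps^{-1}(\vt_\eps^\star-\vt_0)\Longrightarrow\zeta$.
\item Convergence of moments:
  $\eps^{-p}\Ex_{\vt_0}|\vt_\eps^\star-\vt_0|^p\to\Ex|\zeta|^p$ for every $p>0$.
\item Asymptotic efficiency: for every $\vt_0\in\Theta$,
$$
\lim_{\nu\to0}\lim_{\eps\to0}\sup_{|\vt-\vt_0|<\nu}
\eps^{-2}\Ex_\vt(\vt_\eps^\star-\vt)^2=\FI(\vt_0)^{-1}.
$$
\end{enumerate}
\end{theorem}

Assertions 1--4, with uniformity on compact sets, are Theorem 2 of \cite{KZ}.
We shall use two textbook facts.

\medskip

(I) {\it Innovation theorem} \cite[Theorem 7.12]{LS}. Under $\Pb_{\vt_0}$ there
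is a Wiener process $\bar W$ such that
$\dd X_t-f(\vt_0,t)m(\vt_0,t)\,\dd t=\eps\sigma(t)\,\dd\bar W_t$.

\medskip

(K) {\it Kolmogorov's criterion} \cite[Theorem I.2.1 and its proof]{RY}. Let $G$
be a centered Gaussian field on a bounded box in $\mathbb{R}^d$ with
$\|G(u)-G(v)\|_2\leq L|u-v|^\lambda$, where $0<\lambda\leq1$. Then $G$ has a
version with $|G(u)-G(v)|\leq H|u-v|^{\lambda/2}$ for all $u,v$, where
$\|H\|_p$ is bounded, for each $p$, in terms of $p,L,\lambda$ and the box only.

\medskip

Call a deterministic function of $(u,t)$ {\it regular} if it is bounded and
Lipschitz in $u$, uniformly in $t$ and in small $\tau\geq0$.

\begin{lemma}
\label{L1}
The functions $\dot M$ and $1/\FI_\tau$ are regular, and there is a regular
function $w$ such that, for every $u\in[\alpha,\beta]$,
\begin{align}
\label{GN}
U(u)=u+\int_0^Tw(u,t)\left[\dd X_t-S(u,t)\,\dd t\right],\qquad
\int_0^Tw(u,t)\dot S(u,t)\,\dd t=1.
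\end{align}
\end{lemma}
{\bf Proof.} We have $0\leq\gamma\leq C$, because the filtering error
$\eps^2\gamma$ is at most the variance of $Y_t$. On this range the right side of
\eqref{gamma} is Lipschitz in $(u,\gamma)$, so $\gamma$ is regular by Gronwall's
lemma. Sums, products, exponentials and time integrals preserve regularity,
hence $D,q,\dot M$ and $\FI_\tau$ are regular. Moreover,
$\dot M(u,t)=y_0\dot f(u,0)+O(t)$, which gives $\FI_\tau\geq c$. Thus
$1/\FI_\tau$ and $h$ are regular, and so is
\begin{align}
\label{w}
w(u,r)=h(u,r)-D(u,r)\int_r^Th(u,t)f(u,t)\Phi(u,t,r)\,\dd t.
\end{align}

Now fix $u$ and omit it from the notation. For an input $Z$ (a continuous
semimartingale), let the output $z$ solve $\dd z=qz\,\dd t+D\,\dd Z$, $z_0=0$.
Then $z_t=\int_0^t\Phi(t,r)D(r)\,\dd Z_r$, and changing the order of
integration gives
\begin{align}
\label{dual}
\int_0^Th\,[\dd Z-fz\,\dd t]=\int_0^Tw\,\dd Z.
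\end{align}
(As $\Phi(t,r)=\Phi(t,0)/\Phi(r,0)$, this is just integration by parts.) We
apply \eqref{dual} to two inputs.

For $Z=X-x$ the output is $z=m-y$, by \eqref{m} and $\partial_ty=qy+DS$. Hence
$\dd Z-fz\,\dd t=\dd X-fm\,\dd t$, and \eqref{dual} is the first identity in
\eqref{GN}.

For $Z=\dot x$ the output is $z=\dot y-\psi$, because
\begin{align*}
\partial_t\dot y=a\dot y+\dot ay=q\dot y+D\dot S+(\dot a-D\dot f)y,\qquad
\partial_t\psi=q\psi+(\dot a-D\dot f)y.
\end{align*}
Hence $\dd Z-fz\,\dd t=\dot M\,\dd t$. Since $\int_0^Th\dot M\,\dd t=1$,
\eqref{dual} is the second identity in \eqref{GN}. \hfill$\square$

\bigskip

\noindent{\bf Proof of Theorem \ref{T2}.} Put $G(u)=\int_0^Tw(u,t)\,\dd\eta_t$.
Substituting $\dd X_t=S(\vt_0,t)\,\dd t+\eps\,\dd\eta_t$ in \eqref{GN}, we get
the exact formula
\begin{align}
\label{exact}
U(u)-\vt_0=\eps G(u)+\int_0^Tw(u,t)
\bigl[S(\vt_0,t)-S(u,t)-(\vt_0-u)\dot S(u,t)\bigr]\dd t.
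\end{align}
The integral is $O\left((u-\vt_0)^2\right)$, since $w$ and $\ddot S$ are
bounded. By \eqref{eta} and the regularity of $w$, we have
$\|G(u)-G(v)\|_2\leq C|u-v|$, so (K) applies with $\lambda=1$. Therefore, almost
surely, for all $u$ simultaneously,
\begin{align}
\label{key}
\Bigl|\frac{U(u)-\vt_0}{\eps}-G(\vt_0)\Bigr|\leq
C\,\frac{(u-\vt_0)^2}{\eps}+H|u-\vt_0|^{1/2},\qquad\|H\|_{2p}\leq C.
\end{align}
Take $u=\bar\vt_\tau$. The Cauchy-Schwarz inequality and Theorem \ref{T1} bound
the $L^p$ norm of the right side by
\begin{align*}
C\eps^{-1}\|\bar\vt_\tau-\vt_0\|_{2p}^2+
\|H\|_{2p}\|\bar\vt_\tau-\vt_0\|_p^{1/2}\leq
C\left(\eps^{1-\delta}+\eps^{(2-\delta)/4}\right).
\end{align*}
To identify $G(\vt_0)$, take $u=\vt_0$ in \eqref{exact} and \eqref{U}, and use
(I):
\begin{align}
\label{G0}
G(\vt_0)=\frac{U(\vt_0)-\vt_0}{\eps}=\int_0^Th(\vt_0,t)\sigma(t)\,\dd\bar W_t
\sim{\cal N}\left(0,\FI_\tau(\vt_0)^{-1}\right).
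\end{align}
So $\zeta_\eps=\left(\FI_\tau(\vt_0)/\FI(\vt_0)\right)^{1/2}G(\vt_0)$ has the
required law. Since $0\leq\FI-\FI_\tau\leq C\tau$, we have
$\|\zeta_\eps-G(\vt_0)\|_p\leq C\tau$. This proves \eqref{main}.

The right side of \eqref{main} tends to zero and is free of $\vt_0$, and the
variance of $\zeta_\eps$ is at most $C$. Assertion 1 follows by Chebyshev's
inequality. Assertion 2 follows because a bounded continuous test function is
uniformly continuous on bounded intervals. Assertion 3 follows from the
triangle inequality in $L^p$ if $p\geq1$, and from
$\bigl||x|^p-|y|^p\bigr|\leq|x-y|^p$ if $p<1$. By assertion 3 with $p=2$, the
inner limit in assertion 4 equals $\sup_{|\vt-\vt_0|<\nu}\FI(\vt)^{-1}$, and
$1/\FI$ is continuous by Lemma \ref{L1}. \hfill$\square$

\bigskip

{\bf Case} $f(\vt,t)=f(t)$.

Here $\RR_3$ fails (compare \cite[Proposition 2]{KZ}). Assume in its place that
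$\dot a$ has a bounded derivative in $t$, that $\inf_u|\dot a(u,0)|>0$, and that
$f$ is continuous at $0$ with $f(0)\neq0$. Then $\dot S$ and $\dot M$ both equal
$y_0f(0)\dot a(u,0)\,t+o(t)$, uniformly in $u$. Thus $\FI_\tau\geq c$ still
holds, while \eqref{mon} becomes $|\dot x_\tau|\geq c\tau^2$ and yields
$\|\bar\vt_\tau-\vt_0\|_p\leq C\eps\tau^{-3/2}$. The condition $\RR_3$ was used
nowhere else, so \eqref{key} gives assertions 1--4 for $\delta\in(0,1/3)$.

\section{One-step MLE-process}

Let $\FI_\tau^t,h_t,w_t,U_t,G_t$ be the objects of the previous section with the
horizon $T$ replaced by $t$, the weights $h_t,w_t$ being extended by zero to
$(t,T]$. The One-step MLE-process of \cite{KZ} is
$\vt_{t,\eps}^\star=U_t(\bar\vt_\tau)$. The same argument gives its functional
limit (compare \cite[Proposition 3]{KZ}), with no separate proof of tightness.
Put
$$
N_t=\int_0^t\frac{\dot M(\vt_0,s)}{\sigma(s)}\,\dd\bar W_s .
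$$
The law of this Gaussian martingale does not depend on $\eps$.

\begin{proposition}
\label{P1}
Assume the conditions $\RR$, and let $\delta\in(0,1)$, $t_1\in(0,T)$ and
$p\geq1$. Then, uniformly in $\vt_0\in\Theta$,
$$
\Bigl\|\sup_{t_1\leq t\leq T}\Bigl|\frac{\vt_{t,\eps}^\star-\vt_0}{\eps}-
\frac{N_t}{\FI_0^t(\vt_0)}\Bigr|\,\Bigr\|_p\longrightarrow0.
$$
In particular, the normalized error converges in law in ${\cal C}[t_1,T]$ to
the process $N_t/\FI_0^t(\vt_0)$.
\end{proposition}
{\bf Proof.} Let the constants depend on $t_1$. Then $\FI_\tau^t\geq c$ for
$t\geq t_1$, so Lemma \ref{L1} holds uniformly in the horizon $t$. By \eqref{w},
$$
\|w_t(u,\cdot)-w_s(u,\cdot)\|_{L^2[0,T]}\leq
C\|h_t(u,\cdot)-h_s(u,\cdot)\|_{L^2[0,T]}\leq C|t-s|^{1/2}.
$$
Hence (K) applies to the field $(u,t)\mapsto G_t(u)$ with $\lambda=1/2$, and
\eqref{key} holds for all $u$ and $t$ simultaneously, with the exponent $1/4$ in
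place of $1/2$. At $u=\bar\vt_\tau$ its right side tends to zero in $L^p$ by
Theorem \ref{T1}. Finally, $G_t(\vt_0)=(N_t-N_\tau)/\FI_\tau^t(\vt_0)$ by
\eqref{G0}. This differs from $N_t/\FI_0^t(\vt_0)$ by at most
$C\left(|N_\tau|+\tau\sup_s|N_s|\right)$, whose $L^p$ norm is $O(\sqrt\tau)$ by
Doob's inequality. \hfill$\square$

\section{Example}

The range $\delta<1$ in Theorem \ref{T2} cannot be extended to $\delta=1$. Take
$f(\vt,t)=e^\vt$, $a=b=0$ and $\sigma=y_0=1$. Then $m\equiv1$ and
$\dot M(u,t)=e^u$. With $\Delta=\bar\vt_\tau-\vt_0$, formula \eqref{exact} reads
$$
\vt_\eps^\star-\vt_0=\eps e^{-\bar\vt_\tau}\,\frac{W_T-W_\tau}{T-\tau}
+e^{-\Delta}-1+\Delta .
$$
Let $\tau=\eps$. With probability tending to one we have
$\Delta=\ln\left(1+e^{-\vt_0}W_\eps\right)$. Hence
$$
\frac{\vt_\eps^\star-\vt_0}{\eps}\Longrightarrow
\frac{e^{-\vt_0}}{\sqrt T}\,Z_1+\frac{e^{-2\vt_0}}{2}\,Z_2^2,
$$
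where $Z_1,Z_2$ are independent standard normal variables. This limit has a
positive mean, so assertion 2 fails.

\section{Discussion}

The preliminary estimator enters the proof only when it is substituted in
\eqref{key}, and this inequality holds for all $u$ at once. Therefore assertions
1--4 hold for $U(\tilde\vt_\eps)$, where $\tilde\vt_\eps$ is any estimator with
values in $[\alpha,\beta]$ such that
$\sup_{\vt_0}\|\tilde\vt_\eps-\vt_0\|_p=o(\sqrt\eps)$ for every $p$. It may
depend on the whole trajectory of $X$.

\bigskip

The argument relies on two features of \eqref{X}-\eqref{Y}: the filter is
linear, and to leading order the information about $\vt$ is carried by the mean
of the observations. It does not apply as it stands to centered models, in
which the information is carried by the covariance.

\end{document}
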